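# The Price of Exact Dominance in Shrinkage Estimation of Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage estimators of fixed effects that attain an oracle risk under heteroskedasticity are typically known to improve on least squares only asymptotically. I show that the exact guarantee can be attached to any estimator at an exponentially small price. Suppose the least squares estimates are normal with mean $\theta$ and a known, arbitrary variance matrix $M$. For every estimator there is an admissible one that is never worse than least squares, at any $\theta$ and any sample size, and that nearly matches the original. Whenever $\|\theta\|^2/\mathrm{tr}(M)$ is bounded, its additional risk, as a share of $\mathrm{tr}(M)$, is exponentially small in $\mathrm{tr}(M)/\lambda_{\max}(M)$. This exponent has the right order for every $M$. When the $N$ eigenvalues of $M$ are bounded above and away from zero, I give matching upper and lower bounds for effects of every size, with a transition at $\|\theta\|^2\asymp N^{3/2}$. The estimator is obtained by duality, and no algorithm is provided.

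## 1 Introduction

Teacher, firm and neighborhood effects are estimated from regressions such as

$$Y_{ijt}=X_{ijt}'\beta+\theta_{jt}+\varepsilon_{ijt},\qquad j\le J,\quad t\le T,\quad i\le n_{jt}. \tag{1}$$

There are many effects and few observations on each, so the least squares estimates are usually shrunk. With equal variances, the estimator of James and Stein (1961) gives two reasons for doing so. It nearly matches the best linear shrinkage rule. It also has smaller risk than least squares for every configuration of three or more effects.

With unequal variances, the two properties have been pursued separately. Estimators designed to dominate least squares can shrink in a pattern very different from the one a prior would suggest (Berger (1976), Casella (1980)). Estimators designed to match an oracle come with asymptotic guarantees. For model (1), Kwon (2020, 2026) attains the oracle risk within a class of linear rules. He notes that the finite sample property of the James–Stein estimator does not carry over to heteroskedastic empirical Bayes rules, and he obtains dominance in the limit as $J\to\infty$. For nonparametric or machine learning rules, whose risk is harder to analyze, an exact guarantee looks still more remote.

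I ask how much risk must be given up to restore that guarantee. Under normality with a known variance matrix $M$, the answer is almost none, whatever the estimator. For every measurable $\delta$ there is an admissible $\delta^*$ such that, for all $\theta$,

$$R(\theta,\delta^*)\le\min\left\{\mathrm{tr}(M),\; R(\theta,\delta)+C\,\mathrm{tr}(M)\exp\left(-\frac{c\,d}{(1+\|\theta\|^2/\mathrm{tr}(M))^2}\right)\right\}.$$

Here $\mathrm{tr}(M)$ is the risk of least squares, $d=\mathrm{tr}(M)/\lambda_{\max}(M)$, and $c,C$ are absolute constants. In a panel with comparable variances, $d$ is of order $JT$. The estimator $\delta$ need not be linear, separable or continuous, and it need not have an unbiased risk estimate.

The proof rests on an inequality for the Fisher information of unnormalized normal mixtures. Adding mass to a prior, in any amount and at any location, can reduce this information only slightly. The reduction is controlled by an event that depends on neither the added mass nor $\delta$. Roughly, it is the event that the realized losses of least squares and of a James–Stein rule sum to $2\,\mathrm{tr}(M)$ or more.

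## 2 Normal means model

Let $y_j\in\mathbb R^T$ collect the least squares estimates for unit $j$. Following Kwon (2020), I ignore the estimation error in $\beta$ and take $y_j\sim N(\theta_j,M_j)$ independently across $j$, with $M_j$ known. Chen et al. (2026) examine the normal approximation behind such models. Stacking the units gives a special case of the following assumption, with $N=JT$ and $M=\mathrm{diag}(M_1,\dots,M_J)$.

**Assumption 2.1** (Normality). *$y\sim N(\theta,M)$, where $\theta\in\mathbb R^N$ is unknown and $M$ is a known positive definite matrix.*

The block structure is never used, so the estimates may also be correlated across units. Covariates are held fixed, and an estimator may depend on them in any way.

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Write $\varepsilon=y-\theta$ and

$$\tau=\mathrm{tr}(M),\qquad \lambda=\lambda_{\max}(M),\qquad s=\|M\|,\qquad d=\frac{\tau}{\lambda},\qquad A(\theta)=\frac{\tau^2}{\tau+\|\theta\|^2}.$$

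Then $\lambda\le s\le\sqrt{\lambda\tau}\le\tau$. I call $d$ the effective dimension. The quantity $A(\theta)$ is the risk saved by the best scalar multiple of $y$, and $\sqrt2\,s$ is the standard deviation of $\|\varepsilon\|^2$. Positive constants $c,C$ may change from line to line.

### 2.1 Risk criteria

An estimator is a measurable map $\delta:\mathbb R^N\to\mathbb R^N$, with risk

$$R(\theta,\delta)=E_\theta\|\delta(y)-\theta\|^2\in[0,\infty].$$

The compound mean squared error in the panel model is $R/J$. A positive definite weight matrix $W$ is covered by transforming $y$ to $W^{1/2}y$.

Least squares has constant risk $\tau$, which is the minimax value. An estimator is therefore *minimax* exactly when $R(\theta,\delta)\le\tau$ for all $\theta\in\mathbb R^N$. I define the price of this requirement, for effects of size at most $\rho$, by

$$\Delta(M,\rho)=\sup_{\delta}\ \inf_{\delta^*\text{ minimax}}\ \sup_{\|\theta\|\le\rho}\ \{R(\theta,\delta^*)-R(\theta,\delta)\}. \tag{2}$$

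The price lies in $[0,\tau]$ and is nondecreasing in $\rho$. Minimaxity is always required on all of $\mathbb R^N$.

## 3 Previous work

Minimax estimators for general $M$ were constructed by Bock (1975) and Berger (1976), and the ratio $d$ already appears in Bock's conditions. Casella (1980) describes the conflict between minimaxity and ridge-type shrinkage. Morris (1983) takes the alternative route of evaluating risk on average over a family of priors.

Minimizing Bayes risk subject to a bound on maximum risk is the problem of Hodges and Lehmann (1952); see also Efron and Morris (1971). The closest antecedent of the present paper is Berger (1982). He shows that, for a normal prior, the Stein effect allows a minimax estimator to retain most of the Bayes gain. Chen (1988) studies the restricted problem further. George (1986) builds minimax estimators that shrink toward several targets by mixing superharmonic marginals. Koenker and Gu (2026) study compromises between empirical Bayes and minimax rules through least favorable priors.

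Oracle results for heteroskedastic linear shrinkage are due to Xie et al. (2012), Brown et al. (2018) and Kwon (2020, 2026). Nonparametric oracles are treated by Jiang and Zhang (2009), Soloff et al. (2025) and Ignatiadis and Kankanala (2026). Oracle inequalities for combinations of estimators, such as that of Leung and Barron (2006), carry a positive remainder against each candidate, and so do not by themselves give minimaxity. I am not aware of an earlier bound on the price of minimaxity that vanishes for all priors on a ball, or for all estimators pointwise in $\theta$.

The proofs use several classical tools. These are the identity of Brown (1971) linking Bayes risk to Fisher information, the integration by parts of Stein (1981), and the duality between risk functions and priors of Wald (1950). One lower bound uses the two-point argument of Brown and Low (1996). The other uses random codes (Shannon (1959)), with size close to the channel capacity on the $\sqrt N$ scale studied by Polyanskiy et al. (2010).

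## 4 Minimax version of an arbitrary estimator

**Theorem 4.1** (Exact dominance). *There are absolute constants $c,C>0$ with the following property. Suppose Assumption 2.1 holds, and let $\delta$ be any estimator. Then there is an admissible estimator $\delta^*$ such that, for every $\theta\in\mathbb R^N$ and with $A=A(\theta)$:*

*(i) $R(\theta,\delta^*)\le\tau$. If $d\ge8$, then $R(\theta,\delta^*)\le\tau-A/8$.*

*(ii) The additional risk satisfies*

$$R(\theta,\delta^*)-R(\theta,\delta)\le\begin{cases}Cs\exp\left(-c\min\{A^2/s^2,\ A/\lambda\}\right)&\text{if }A\ge s,\\[2pt] Cs\,(1+\log(s/A))&\text{if }A<s.\end{cases} \tag{3}$$

*(iii) In particular,*

$$R(\theta,\delta^*)-R(\theta,\delta)\le C\tau\exp\left(-\frac{c\,d}{(1+\|\theta\|^2/\tau)^2}\right). \tag{4}$$

The proof is in Appendix A.

**Remark 4.1.** A single $\delta^*$ satisfies these bounds at every $\theta$, so no bound on the effects has to be known. The constants do not depend on the condition number of $M$, and I have not tried to optimize them.

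**Remark 4.2.** The proof defines $\delta^*$ as the unique minimizer of the risk at the origin subject to a bound on the whole risk function. This is a convex program over functions of $N$ variables. The theorem shows which risks are attainable, but it does not give a practical way to compute $\delta^*$.

### 4.1 Oracle risk with exact dominance

**Corollary 4.1.** *In the normal panel model of Section 2, suppose all eigenvalues of all $M_j$ lie in $[\bar\lambda/\kappa,\bar\lambda]$, and $JT\ge8\kappa$. For any estimator $\delta$ there is an admissible $\delta^*$ with strictly smaller risk than least squares at every $\theta$, such that for every $B\ge0$ and all $\|\theta\|^2\le B\tau$,*

$$\frac1JR(\theta,\delta^*)\le\frac1JR(\theta,\delta)+CT\bar\lambda\exp\left(-\frac{c\,JT}{\kappa(1+B)^2}\right).$$

*Proof.* We have $d\ge JT/\kappa\ge8$ and $\tau\le JT\bar\lambda$. Apply parts (i) and (iii) of Theorem 4.1. □

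For example, consider the rules $\Lambda(\Lambda+M_j)^{-1}y_j$, and let $\delta$ choose $\Lambda$ by minimizing the unbiased risk estimate. Kwon (2020, Corollary 4.1) shows that its compound risk exceeds that of the loss-minimizing $\Lambda$ by $o(1)$ as $J\to\infty$. Under normality, his conditions are that $T$ is fixed, $\sup_j\|\theta_j\|<\infty$, and the eigenvalues are bounded as above. Under these conditions $\delta^*$ attains the same oracle risk. It is also admissible and dominates least squares for every $J\ge8\kappa/T$.

The same step applies to nonparametric rules. Any upper bound on the risk for bounded effects, such as the regret bound of Jiang and Zhang (2009), is inherited by an exactly minimax estimator up to an exponentially small term.

### 4.2 Bayes rules

When $\delta$ is a posterior mean, the estimates themselves barely change.

**Corollary 4.2.** *Suppose Assumption 2.1 holds. Let $\pi$ be a prior on $\mathbb R^N$ with finite second moment and posterior mean $\delta_\pi$. There is an admissible minimax $\delta^*$ such that, under the marginal law of $y$,*

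$$E\|\delta^*(y)-\delta_\pi(y)\|^2\le\begin{cases}C\tau\exp(-cd/(1+B)^2)&\text{if }\|\theta\|^2\le B\tau\ \ \pi\text{-a.s.},\\[2pt] C\tau\,d^{-1/2}(1+\log(1+B))&\text{if }E_\pi\|\theta\|^2\le B\tau.\end{cases}$$

*Proof.* The left side equals $\int\{R(\theta,\delta^*)-R(\theta,\delta_\pi)\}d\pi$, so (4) gives the first bound. Since $s/A\le1+\|\theta\|^2/\tau$, the right side of (3) is at most $Cs\{1+\log(1+\|\theta\|^2/\tau)\}$. Jensen's inequality and $s\le\tau d^{-1/2}$ give the second bound. □

The left side is also the excess Bayes risk of $\delta^*$. The corollary therefore bounds the cost of the tightest feasible Hodges–Lehmann constraint. The prior may be discrete, multimodal or dependent across units.

### 4.3 The price of dominance

The effective dimension is the correct exponent for every variance matrix.

**Theorem 4.2** (Effects comparable to the noise). *Under Assumption 2.1, for every $B\ge0$,*

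$$\tfrac12\,\tau e^{-9d}\le\Delta(M,\sqrt{B\tau})\le C\tau e^{-cd/(1+B)^2},$$

*where $c,C$ are absolute constants.*

*Proof.* The upper bound is (4). For the lower bound, take $\delta\equiv0$ and let $\delta^*$ be minimax. Let $\theta_1$ be a leading eigenvector of $M$ with length $3\sqrt\tau$, and let $F=\{\|\delta^*\|\ge\sqrt\tau\}$. Markov's inequality gives $P_{\theta_1}(F)\ge3/4$. By Cauchy–Schwarz,

$$P_{\theta_1}(F)^2\le P_0(F)\exp(\theta_1'M^{-1}\theta_1)=P_0(F)e^{9d}.$$

Hence $R(0,\delta^*)\ge\frac9{16}\tau e^{-9d}$, while $R(0,\delta)=0$. □

For fixed $B$, the relative price $\Delta/\tau$ thus tends to zero if and only if $d\to\infty$. For such effects, minimaxity is costly only when a single direction carries a nonnegligible share of the noise.

The next theorem lets the effects be arbitrarily large. It shows that both cases of (3) are needed.

**Theorem 4.3** (Effects of any size). *Suppose Assumption 2.1 holds and the eigenvalues of $M$ lie in $[1/\kappa,1]$. For $\rho\ge0$, let $x=N^{3/2}/(N+\rho^2)$. There are $c,C>0$, depending only on $\kappa$, such that*

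$$c\sqrt N\,e^{-Cx^2}\le\Delta(M,\rho)\le C\sqrt N\,e^{-cx^2}\qquad\text{if }x\ge1,$$

$$c\le\frac{\Delta(M,\rho)}{\min\{N,\ \sqrt N(1+\log(1/x))\}}\le C\qquad\text{if }x\le1.$$

The proof is in Appendix B. The transition at $\rho^2\asymp N^{3/2}$ occurs where the James–Stein saving $A$ falls to the level $s$ of the fluctuations in the loss. Beyond it, the price grows only logarithmically. For fixed $\kappa$, the price per coordinate vanishes as $N\to\infty$ if and only if $\log(2+\rho)=o(\sqrt N)$.

### 4.4 The role of normality

Kwon's asymptotic results need only moment conditions. Theorem 4.1 cannot be extended that far. Suppose the coordinates are independent with unit variances, their laws are otherwise unknown, and $\delta^*=y-g(y)$ must have risk at most $N$ under all such laws. Consider two designs, each drawn independently across coordinates.

- In the first, $\theta_i=\pm5$ and $\varepsilon_i=\pm1$, with independent fair signs.
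- In the second, $a_i$ is uniform on $\{4,6\}$, $\theta_i=\pm(a_i^2-1)^{1/2}$ with a fair sign, and $y_i\in\{-a_i,a_i\}$ has mean $\theta_i$.

In both designs $y$ is uniform on $\{\pm4,\pm6\}^N$. In the second, $E[\varepsilon_i\mid y]=1/y_i$. The risk constraint then gives $E\|g\|^2\le2E\sum_ig_i/y_i$, and so $E\|g\|^2\le N/4$.

In the first design, $\delta^*$ therefore has average risk $E\|\varepsilon-g\|^2\ge N/4$. Yet the rule $5\,\mathrm{sign}(y_i)$ has risk zero there. Some knowledge of the error law beyond its variance is thus necessary.

## Appendix A Proof of Theorem 4.1

Let $\varphi$ be the $N(0,M)$ density. For a finite measure $\pi$ on $\mathbb R^N$ with total mass $|\pi|$ and finite second moment, define

$$m_\pi(y)=\int\varphi(y-\theta)\,d\pi(\theta),\qquad r(\pi)=\inf_\delta\int R(\theta,\delta)\,d\pi(\theta),\qquad I(\pi)=\tau|\pi|-r(\pi).$$

For $\pi\ne0$, the posterior mean of the error is $g_\pi(y)=E_\pi[\varepsilon\mid y]=-M\nabla\log m_\pi(y)$. The Bayes rule is $y-g_\pi$, and orthogonality gives Brown's identity,

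$$I(\pi)=\int m_\pi\|g_\pi\|^2. \tag{5}$$

The measures are not normalized. The first lemma shows that $I$ is then nearly monotone.

Let $v:\mathbb R^N\to\mathbb R^N$ be smooth, with $v$ and its Jacobian $Dv$ bounded. Define

$$w(y)=2\,\mathrm{tr}(M\,Dv(y))-\|v(y)\|^2,\qquad \Phi(\theta,y)=2v(y)'\varepsilon-\|v(y)\|^2-2(\|\varepsilon\|^2-\tau).$$

Let $u$ be a continuous function with $0\le u<w$. With $H(a)=(1+a)\log(1+a)-a$, set

$$p(\theta)=E_\theta\left[(w-u)\,H\!\left(\frac{(u-\Phi)_+}{w-u}\right)\right]. \tag{6}$$

**Lemma A.1** (Near monotonicity). *For finitely supported measures $\pi$ and $\nu$,*

$$I(\pi+\nu)\ge I(\pi)+\int E_\theta[u]\,d\nu-\int p\,d\pi.$$

*Proof.* If $\pi=0$, then (5) and integration by parts give

$$I(\nu)\ge\int m_\nu(2v'g_\nu-\|v\|^2)=\int m_\nu w\ge\int m_\nu u.$$

Now suppose $\pi\neq0$. Write $m=m_\pi$, $g=g_\pi$ and $m_{\pi+\nu}=me^{\ell}$. Then $\ell\ge0$, and $\widetilde g:=g_{\pi+\nu}=g-M\nabla\ell$.

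The vector $M\nabla\ell$ is a difference of two posterior means of $\theta$, so it is bounded. Every integrand below is thus bounded by a polynomial times $m_{\pi+\nu}$, which justifies the integrations by parts. By (5),

$$I(\pi+\nu)=\int m\|\widetilde g\|^2+\int m(e^\ell-1)\|\widetilde g\|^2=:(\mathrm I)+(\mathrm{II}).$$

For the first term, drop $\|M\nabla\ell\|^2$ from the square and use $mg=-M\nabla m$. This gives

$$(\mathrm I)\ge I(\pi)+2\int(\nabla m)'M^2\nabla\ell=I(\pi)-2\int\ell\,\mathrm{tr}(M^2\nabla^2m).$$

Since $\mathrm{tr}(M^2\nabla^2\varphi(\varepsilon))=(\|\varepsilon\|^2-\tau)\varphi(\varepsilon)$, we obtain

$$(\mathrm I)\ge I(\pi)-2\int m\,\ell\,E_\pi[\|\varepsilon\|^2-\tau\mid y]. \tag{7}$$

For the second term, let $G=e^\ell-1-\ell$, so that $\nabla G=(e^\ell-1)\nabla\ell$. Use $\|\widetilde g\|^2\ge2v'\widetilde g-\|v\|^2$ and $\mathrm{div}(mMv)=m\{\mathrm{tr}(M\,Dv)-v'g\}$. Then

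$$\begin{aligned}(\mathrm{II})&\ge\int m(\ell+G)(2v'g-\|v\|^2)-2\int m\,v'M\nabla G\\&=\int m(\ell+G)(2v'g-\|v\|^2)+2\int mG\,\{\mathrm{tr}(M\,Dv)-v'g\}\\&=\int m\,\ell\,(2v'g-\|v\|^2)+\int mGw.\end{aligned} \tag{8}$$

Also, $\int E_\theta[u]\,d\nu=\int m(\ell+G)u$. Combining this with (7) and (8) yields

$$I(\pi+\nu)-I(\pi)-\int E_\theta[u]\,d\nu\ge\int E_\theta\big[\ell\,(\Phi-u)+G\,(w-u)\big]\,d\pi(\theta).$$

For $a\ge0$, the maximum of $a\ell-(e^\ell-1-\ell)$ over $\ell\ge0$ is $H(a)$. Apply this with $a=(u-\Phi)_+/(w-u)$. The last expectation is then at least $-p(\theta)$. □

The second lemma is a standard duality statement.

**Lemma A.2.** *Let $f:\mathbb R^N\to\mathbb R$ satisfy $r(\pi)\le\int f\,d\pi$ for every finitely supported $\pi$. Then some admissible $\delta^*$ has $R(\theta,\delta^*)\le f(\theta)$ for all $\theta$.*

*Proof.* Work in the Hilbert space $L^2(P_0;\mathbb R^N)$, whose squared norm is $R(0,\cdot)$. For $\eta>0$, let

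$$\mathcal C_{\theta,\eta}=\{\delta:R(\theta,\delta)\le f(\theta)+\eta\}.$$

This set is convex. It is closed by Fatou's lemma, because the laws $P_\theta$ are mutually absolutely continuous. Hence it is weakly closed, and $\mathcal C_{0,1}$ is weakly compact.

Fix a finite set $\Theta_0$ containing $0$. Let $S\subset\mathbb R^{\Theta_0}$ consist of the vectors that are coordinatewise at least the risk vector of some estimator. It is nonempty, convex and upward closed.

If the restriction of $f$ to $\Theta_0$ were outside the closure of $S$, separation would give weights $\pi\ge0$ with $\int f\,d\pi<r(\pi)$. This contradicts the hypothesis. The sets $\mathcal C_{\theta,\eta}$ therefore have the finite intersection property, and their intersection $\mathcal C$ is nonempty.

Let $\delta^*$ be the unique element of $\mathcal C$ with the smallest norm. An estimator whose risk is nowhere larger than that of $\delta^*$ lies in $\mathcal C$ and has no larger norm. It thus equals $\delta^*$ almost everywhere, so $\delta^*$ is admissible. □

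**The case $d<8$.** Apply Lemma A.2 with $f\equiv\tau$. The additional risk is at most $\tau<8s$, and $A/\lambda\le d<8$. Parts (i) and (ii) follow for $C$ large enough.

**Construction for $d\ge8$.** Take

$$q(y)=\frac{\tau^2}{\tau+\|y\|^2},\qquad v(y)=\frac{q(y)}{2\tau}\,y,\qquad u=\frac q4.$$

Then $\|v\|^2\le q/4$, and

$$\mathrm{tr}(M\,Dv)=\frac\tau2\left(\frac{\tau}{\tau+\|y\|^2}-\frac{2y'My}{(\tau+\|y\|^2)^2}\right)\ge\frac q2\left(1-\frac2d\right)\ge\frac{3q}8.$$

Hence $w-u\ge q/4$. Jensen's inequality gives $E_\theta[u]\ge\tau^2/\{4(2\tau+\|\theta\|^2)\}\ge A/8$. Define

$$f(\theta)=\min\{\tau-E_\theta[u],\ R(\theta,\delta)+p(\theta)\}.$$

Write any finitely supported measure as $\pi+\nu$, where $\pi$ is its restriction to the points at which the second entry of the minimum is smaller. By Lemma A.1,

$$r(\pi+\nu)\le r(\pi)+\int p\,d\pi+\int(\tau-E_\theta[u])\,d\nu\le\int f\,d(\pi+\nu).$$

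Lemma A.2 now gives an admissible $\delta^*$ with risk at most $f$. This proves (i). For (ii), it remains to bound $p(\theta)$.

**The bound on $p$.** Let

$$U=\|\varepsilon\|^2-\tau,\qquad Z=\theta'\varepsilon,\qquad \Xi=2(1+\|\varepsilon\|^2/\tau),\qquad\Gamma=(u-\Phi)_+.$$

The inequalities $\|y\|^2\le2\|\theta\|^2+2\|\varepsilon\|^2$ and $\|\theta\|^2\le2\|y\|^2+2\|\varepsilon\|^2$ imply $A/\Xi\le q\le A\Xi$. Because $y'\varepsilon=\tau+U+Z$ and $0<q\le\tau$,

$$u-\Phi\le-\frac q2+\left(2-\frac q\tau\right)U-\frac q\tau Z\le-\frac q2+2|U|+\frac q\tau|Z|. \tag{9}$$

Normal moment bounds give $\|U\|_{L^4}\le Cs$, $\|\Xi\|_{L^8}\le C$ and $\|Z\|_{L^8}\le C\sqrt\lambda\|\theta\|$. Since $A\|\theta\|^2\le\tau^2$, it follows that

$$\|\Gamma\|_{L^4}\le C\left(s+\frac A\tau\sqrt\lambda\,\|\theta\|\right)\le C(s+\sqrt{\lambda A}). \tag{10}$$

Suppose first that $A<s$. Then (10) is at most $Cs$. Using $H(a)\le a\log(1+a)$ and $w-u\ge A/(4\Xi)$,

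$$p(\theta)\le E\left[\Gamma\log\left(1+\frac{4\Gamma\Xi}A\right)\right]\le E[\Gamma]\log\frac sA+\frac{4E[\Gamma^2\Xi]}s\le Cs\left(1+\log\frac sA\right).$$

Suppose next that $A\ge s$. Using $H(a)\le a^2/2$, Hölder's inequality and (10),

$$p(\theta)\le\frac{2E[\Gamma^2\Xi]}A\le C\,\frac{s^2+\lambda A}A\,P(\Gamma>0)^{1/4}\le Cs\,P(\Gamma>0)^{1/4}.$$

If $|U|\le A/64$, then $\Xi\le8$, and so $2|U|\le q/4$. If also $|Z|\le\tau/4$, then (9) shows that $\Gamma=0$.

Lemma 1 of Laurent and Massart (2000) gives $P(|U|>2s\sqrt a+2\lambda a)\le2e^{-a}$ for $a>0$. The variable $Z$ is centered normal, with variance at most $\lambda\|\theta\|^2\le\lambda\tau^2/A$. Therefore

$$P(\Gamma>0)\le2\exp\left(-c\min\{A^2/s^2,A/\lambda\}\right)+2\exp\left(-A/(32\lambda)\right).$$

This proves (ii).

**Part (iii).** Both $A^2/s^2$ and $A/\lambda$ are at least

$$\frac{A^2}{\lambda\tau}=\frac d{(1+\|\theta\|^2/\tau)^2}.$$

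If $A\ge s$, then (4) follows from (3) and $s\le\tau$. If $A<s$, the displayed quantity is less than one, and (4) follows from $R(\theta,\delta^*)\le\tau$. □

## Appendix B Proof of Theorem 4.3

Constants in this appendix may depend on $\kappa$ unless they are called absolute.

**Upper bounds.** We have $\tau\asymp N$, $s\asymp\sqrt N$ and $\lambda\asymp1$. Also, $A(\theta)\ge cx\sqrt N$ whenever $\|\theta\|\le\rho$.

At a point with $A\ge s$, the bound (3) is at most $C\sqrt Ne^{-cx^2}$. A point with $A<s$ exists only if $x\le C$, and there (3) is at most $C\sqrt N(1+\log(C/x))$. Together with $\Delta\le\tau\le N$, these facts give both upper bounds.

For the lower bounds, I may assume that $N$ exceeds a constant depending on $\kappa$. Smaller $N$ are covered by the lower bound in Theorem 4.2.

**Step 1: reduction to a random prior.** Let $\pi$ be supported on $\{\|\theta\|\le\rho\}$ with $|\pi|\le1$. Let $\nu$ be any finite measure with finite second moment. Taking $\delta$ in (2) to be the Bayes rule for $\pi$ gives $r(\pi+\nu)\le r(\pi)+\Delta|\pi|+\tau|\nu|$. Hence

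$$\Delta\ge I(\pi)-I(\pi+\nu). \tag{11}$$

Change coordinates to $z=M^{-1/2}y$ and $\vartheta=M^{-1/2}\theta$, and note that $\|\theta\|\le\|\vartheta\|$. If $m$ is the mixture density of $z$, then (5) becomes $I=\int(\nabla m)'M(\nabla m)/m$.

Set $V=\rho^2/(16N)$ and $b=V/(1+V)$. In Steps 1–3, assume $V\ge1$. Let $\gamma=N(0,VI_N)$, whose marginal density $m_0$ is that of $N(0,(1+V)I_N)$. Take $\nu=t\gamma$ with $t>0$, and write $L=m_\pi/m_0$. The mixture density for $\pi+t\gamma$ is $m_0(L+t)$, and expanding the square gives

$$I(\pi)-I(\pi+t\gamma)=\int m_0\,\frac{t\,(\nabla L)'M(\nabla L)}{L(L+t)}-\frac{t\tau}{1+V}.$$

Draw $\vartheta_1,\dots,\vartheta_K$ independently from $\gamma$. Let $\pi$ put mass $1/K$ on each $\vartheta_k$ with $\|\vartheta_k\|\le\rho$. Then $L=\sum_k\omega_k$, where

$$\omega_k=\frac{e^{\iota(\vartheta_k,z)}}K\,1\{\|\vartheta_k\|\le\rho\},\qquad \iota(\vartheta,z)=\frac N2\log(1+V)+\frac{\|z\|^2}{2(1+V)}-\frac{\|z-\vartheta\|^2}2,$$

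and $\nabla\omega_k=\omega_k(\vartheta_k-bz)$. Let $E$ average over the $\vartheta_k$ and an independent $z\sim m_0$. Averaging (11) gives

$$\Delta\ge\frac{\mathcal E(t)}\kappa-\frac{tN}V,\qquad \mathcal E(t):=E\left[\frac{t\|\nabla L\|^2}{L(L+t)}\right], \tag{12}$$

where the ratio is zero if $\pi=0$.

Finally, let $Q$ be the law under which $\vartheta\sim\gamma$ and $z\mid\vartheta\sim N(\vartheta,I_N)$. It has density $e^\iota$ with respect to the product of its marginals. Under $Q$, we have $\vartheta\mid z\sim N(bz,bI_N)$.

**Step 2: large effects.** Let $t\ge e$, and let $\vartheta_k^\perp$ be the component of $\vartheta_k$ orthogonal to $z$. The corresponding component of $\nabla L$ is $\sum_k\omega_k\vartheta_k^\perp$. Changing the sign of one $\vartheta_k^\perp$ preserves the joint law and all the weights, so the cross terms in the squared norm contribute nothing to the expectation. With $h(a)=t/\{a(a+t)\}$,

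$$\mathcal E(t)\ge K\,E\left[\omega_1^2\|\vartheta_1^\perp\|^2h(L)\right].$$

The function $h$ is decreasing and convex, and $E[L-\omega_1\mid z,\vartheta_1]\le1$. Jensen's inequality and a change of measure give

$$\mathcal E(t)\ge E_Q\left[\omega_1\|\vartheta_1^\perp\|^2h(\omega_1+1)\right]\ge\tfrac16E_Q\left[\|\vartheta_1^\perp\|^2\,1\{1\le\omega_1\le t\}\right]. \tag{13}$$

Under $Q$, we have $\|\vartheta_1\|^2\sim V\chi^2_N$ and $\|\vartheta_1^\perp\|^2\sim b\chi^2_{N-1}$, with $b\ge1/2$. Moreover, $\iota-\frac N2\log(1+V)$ is half the difference of two $\chi^2_N$ variables, so it has mean zero and variance at most $2N$. For large $N$, the event

$$\|\vartheta_1\|\le\rho,\qquad\|\vartheta_1^\perp\|^2\ge N/4,\qquad\left|\iota-\tfrac N2\log(1+V)\right|\le3\sqrt N$$

therefore has probability at least $1/2$.

Cover this range of $\iota$ by at most $1+12\sqrt N/\log t$ intervals $[a,a+\frac12\log t]$ with $a\ge1$. For one of them, the event occurs with $\iota$ in that interval with probability at least $c\min\{1,\log t/\sqrt N\}$. Choose $K=\lfloor e^a\rfloor$ for this interval. Then $a-\frac12\le\log K\le a$, so $1\le\omega_1\le t$ there. By (12) and (13),

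$$\Delta\ge c_0\min\{N,\sqrt N\log t\}-\frac{tN}V$$

for some $c_0>0$.

Take $t=c_0V/(2\sqrt N)$, so that the last term is at most half the first. Since $x=\sqrt N/(1+16V)$, we have $t\asymp1/x$. Hence there is $x_0>0$ such that $x\le x_0$ implies $V\ge1$, $t\ge e$, and

$$\Delta\ge c\min\{N,\sqrt N(1+\log(1/x))\}. \tag{14}$$

**Step 3: moderate effects.** Let $\eta=16\kappa/V$, and suppose that

$$C_1/\sqrt N\le\eta\le\eta_0. \tag{15}$$

Here $\eta_0\le1/4$ is a small absolute constant and $C_1$ a large one. Take $K=\lceil(1+V)^{N/2}e^{-\eta N}\rceil$, which is at most $2(1+V)^{N/2}e^{-\eta N}$.

Let $\mathcal AL=\mathrm{tr}(\nabla^2L)-(1-b)z'\nabla L$. Integration by parts against $m_0$ gives

$$\frac{\mathcal E(t)}t\ge E\left[\frac{\|\nabla L\|^2}{(L+t)^2}\right]=E\left[\frac{\mathcal AL}{L+t}\right]=E\left[\frac{\sum_k\omega_ka_k}{L+t}\right], \tag{16}$$

where, with $\zeta_k=z-\vartheta_k$,

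$$a_k=(\vartheta_k-bz)'(\vartheta_k-z)-bN=\|\zeta_k\|^2-(1-b)z'\zeta_k-bN.$$

I show that all the $a_k$ are typically large and that $L$ is typically not too small. Write $D=(1-b)\|z\|^2-N$, which is a centered $\chi^2_N$ variable.

*The $a_k$ are large.* On the event $a_1<\alpha$,

$$e^{-\iota(\vartheta_1,z)}\le(1+V)^{-N/2}\exp\left(\frac{\alpha-D+(1-b)z'\zeta_1}2\right).$$

Under $Q$, we have $\zeta_1\mid z\sim N((1-b)z,bI_N)$. Hence

$$E_Q\left[e^{(1-b)z'\zeta_1/2}\,\middle|\,z\right]\le e^{(1-b)^2\|z\|^2}=e^{(1-b)(N+D)}.$$

A change of measure and a union bound give, for every real $\alpha$,

$$P\left(\min_ka_k<\alpha\,\middle|\,z\right)\le2\exp\left(-\eta N+\frac{\alpha-D}2+(1-b)(N+D)\right)\le2\exp\left(\frac{\alpha-\eta N+|D|}2\right).$$

The last step uses $1-b\le\eta/2$ and $1/2\le b\le1$. Integrating this tail bound shows that

$$E\left[(\eta N-\min_ka_k)_+\right]\le E|D|+4\le\sqrt{2N}+4. \tag{17}$$

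*The ratio $L$ is not too small.* Fix $z$ with $|D|\le3\sqrt N$. Such $z$ have probability at least $7/9$. Define

$$S=\{\vartheta:\|\vartheta\|\le\rho,\ \|z-\vartheta\|^2\ge(1+4\eta)N\},\qquad L_S=\sum_k\omega_k1\{\vartheta_k\in S\}.$$

If $\vartheta_k\in S$, then $\omega_k\le e^{-\eta N+D/2}\le e^{-\eta N/2}$. Given $z$, the variable $L_S$ thus has mean $\mu=Q(S\mid z)$ and variance at most $e^{-\eta N/2}\mu$.

To bound $\mu$, write $\vartheta=bz+\sqrt b\,\xi$ with $\xi$ standard normal. Suppose the component of $\xi$ along $z$ has absolute value at most one, and

$$(1+6\eta)N\le\|\xi^\perp\|^2\le(1+6\eta)N+\sqrt N.$$

Then $\|z-\vartheta\|^2\ge b\|\xi^\perp\|^2\ge(1+4\eta)N$. Also, $\|\vartheta\|\le\|z\|+\|\xi\|\le4\sqrt{VN}=\rho$. Hence $\vartheta\in S$.

The $\chi^2_{N-1}$ density is at least an absolute constant times $N^{-1/2}$ at its mode $N-3$. To the right of the mode, its logarithm has second derivative at least $-1/\{2(N-3)\}$. It follows that

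$$\mu\ge c_2e^{-C_2\eta^2N},$$

with absolute constants $c_2,C_2$ that do not depend on $\eta_0$ or $C_1$.

Set $t=\frac12c_2e^{-C_2\eta^2N}$ and take $\eta_0\le1/(4C_2)$. For $C_1$ large, Chebyshev's inequality gives

$$P(L_S<t\mid z)\le\frac{4e^{-\eta N/2}}\mu\le\frac4{c_2}e^{-\eta N/4}\le\frac14.$$

Therefore $P(L\ge t)\ge1/2$.

*Conclusion of Step 3.* By (16) and (17),

$$\frac{\mathcal E(t)}t\ge\eta N\,E\left[\frac L{L+t}\right]-\sqrt{2N}-4\ge\frac{\eta N}4-\sqrt{2N}-4\ge\frac{\eta N}8.$$

Now (12) gives $\Delta\ge tN/V$. Under (15), we have $N/V\ge c\sqrt N$ and $\eta^2N\le Cx^2$. Hence

$$\Delta\ge c\sqrt N\,e^{-Cx^2}. \tag{18}$$

**Step 4: the remaining ranges.** Condition (15) has the form $V_0\le V\le c_1\sqrt N$, and this range is nonempty for large $N$.

If $V\le V_0$, then $x\ge c\sqrt N$. Theorem 4.2 and $d\le N$ give $\Delta\ge Ne^{-9N}/(2\kappa)$, which implies (18).

If $V\ge c_1\sqrt N$, then monotonicity in $\rho$ and (18) at $V=c_1\sqrt N$ give $\Delta\ge c\sqrt N$. Thus (18) holds for every $\rho$.

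This proves the lower bound for $x\ge1$ and for $x_0\le x\le1$. The case $x\le x_0$ is (14). □
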